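# A SHORT PROOF OF THE EXPONENTIAL SEPARATION BETWEEN LINEAR TRANSFORMERS AND JANOSSY POOLING NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pooling and attention are two standard ways to process an unordered input. Anonymous (2026) exhibits a functional of probability measures that a linear Transformer computes with latent dimension one, while DeepSets and fixed-arity Janossy pooling networks need exponential latent dimension to approximate it. That proof rests on spherical harmonics and the spectrum of the cosine transform. We prove the same separation theorems, for the same functional up to normalization, without harmonic analysis. We use only that the functions $|\langle v,\cdot\rangle|$ have their kinks on different hyperplanes, and are therefore linearly independent. This turns the functional into a table lookup. The $L^2$ lower bound then follows from one reflection, and the uniform lower bound from one application of the Borsuk–Ulam theorem.

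## 1 INTRODUCTION

DeepSets (Zaheer et al., 2017) and Janossy pooling networks (Murphy et al., 2019) summarize their input by averaging a fixed feature map. An attention layer allows the features to depend on the whole input. It is natural to ask how much latent dimension this freedom saves.

For inputs that are probability measures on $\mathbb S^{d-1}$, Anonymous (2026, Theorems 3.6 and 3.7) shows that the saving can be exponential in $d$. The proof hides a long vector in a spherical harmonic of degree about $d$. It draws on the orthogonality, dimension and addition formulas for harmonics, on the diagonalization of the cosine transform, and on the nonvanishing of its even eigenvalues. It then identifies the optimal predictor through conditional expectations.

We show that these tools are unnecessary. Hiding a vector requires an invertible matrix, but not its eigenvectors or a formula for its eigenvalues. Our contributions are the following.

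- We reduce the hard functional to a lookup $(a,i)\mapsto\sqrt L\,a_i$ in a table $a$ of any length $L$. The reduction inverts a Gram matrix, whose invertibility takes a few lines to prove.
- We derive both separation theorems in full, with explicit constants. The DeepSets bound uses only linear algebra and symmetry.
- In an appendix that the proof does not need, we show that the normalizing factor can be kept at $4^d\,\mathrm{poly}(d)$, as in the original construction.

## 2 RELATED WORK

**Latent dimension of invariant networks.** For sets of fixed size, Wagstaff et al. (2022), Wang et al. (2024) and Syed et al. (2026) bound the latent dimension needed for universality. Zweig & Bruna (2022) prove an exponential separation under an analyticity assumption. The closest work is Anonymous (2026), from which we take the hard functional, its Transformer realization, and the use of one odd and one even perturbation of the uniform measure. The reflection below also occurs there, inside a conditional-expectation computation.

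**Antipodal arguments.** The Borsuk–Ulam theorem is a classical source of lower bounds for continuous encoders (DeVore et al., 1989). Syed et al. (2026) and Anonymous (2026) apply it to Janossy pooling, and both exploit a cancellation of the top-order interaction. Our Lemma 4.4 is a shortened form of the latter argument.

**Ridge functions and sketching.** Proving that ReLU-type neurons are independent by locating their kinks is standard; see, for example, He et al. (2018) and Petersen et al. (2018). Li et al. (2019) store information in the weights of a point set and retrieve it from sums of absolute inner products. They obtain bit lower bounds for subspace sketches, using Fourier analysis on the cube. Our lookup follows the same principle, familiar from the indexing problem in communication complexity. What is new here is that the kink argument can replace all of the harmonic analysis in the separation.

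## 3 SETUP AND MAIN RESULTS

**Notation.** The uniform probability measure on the unit sphere $\mathbb S^{n-1}\subset\mathbb R^n$ is $\nu_n$, and $\|\cdot\|$ is the Euclidean norm. The space $\mathcal P(\mathbb S^{d-1})$ of Borel probability measures carries the weak-$*$ topology. We set
$$L_{d,q}:=\binom{d+q-1}{q}-\binom{d+q-3}{q-2},\qquad q_d:=2\lfloor d/2\rfloor .$$
Here $L_{d,q}$ is only an integer, kept so that the statements match the original ones.

### 3.1 Permutation invariant architectures

The class $\mathcal G_M^{(r)}$ of $r$-ary Janossy pooling networks with latent dimension $M$ consists of the functionals
$$g(\rho)=\phi_2\Big(\int\phi_1\,\mathrm d\rho^{\otimes r}\Big),$$
with $\phi_1:(\mathbb S^{d-1})^r\to\mathbb R^M$ and $\phi_2:\mathbb R^M\to\mathbb R$ continuous. DeepSets are the case $r=1$.

The class $\mathcal T_M$ of linear Transformers consists of the functionals
$$T(\rho)=\varphi_2\Big(\int\varphi_1(\mathrm{Attn}_\rho(x))\,\mathrm d\rho(x)\Big),\qquad \mathrm{Attn}_\rho(x)=\int\langle\mathcal A_Q(x),\mathcal A_K(y)\rangle\,\mathcal A_V(y)\,\mathrm d\rho(y).$$
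The maps $\mathcal A_Q,\mathcal A_K:\mathbb R^d\to\mathbb R^{d_k}$ and $\mathcal A_V:\mathbb R^d\to\mathbb R^{d_v}$ are affine, and $\varphi_1:\mathbb R^{d_v}\to\mathbb R^M$ and $\varphi_2:\mathbb R^M\to\mathbb R$ are continuous.

### 3.2 Main results

The following are Theorems 3.6 and 3.7 of Anonymous (2026), with the explicit constants $c_r:=2^{-r-4}$.

**Theorem 3.1 (DeepSets versus linear Transformers).** *For each $d\ge3$ there are a functional $f\in C(\mathcal P(\mathbb S^{d-1}))$ and a random probability measure $\rho_{A,b}$, determined by $(A,b)\sim\pi_d:=\nu_{L_{d,q_d}}\otimes\nu_d$, such that $\|f(\rho_{A,b})\|_{L^2(\pi_d)}=1$ and the following hold.*

- *If $M\le c_14^d/\sqrt d$, then every $g\in\mathcal G_M^{(1)}$ satisfies*
$$\|g(\rho_{A,b})-f(\rho_{A,b})\|_{L^2(\pi_d)}\ge1/\sqrt2 .$$
- *Some $T\in\mathcal T_1$ equals $f$ on all of $\mathcal P(\mathbb S^{d-1})$. It has $d_k=d$ and $d_v=1$, and its maps $\varphi_1,\varphi_2$ are two-layer ReLU networks of width $2$.*

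**Theorem 3.2 (General Janossy pooling).** *Let $d\ge3$ and $r\ge1$, and take $f$ from Theorem 3.1. If $M\le c_r4^d/d^{r-1/2}$, then every $g\in\mathcal G_M^{(r)}$ satisfies*
$$\sup_{\rho\in\mathcal P(\mathbb S^{d-1})}|g(\rho)-f(\rho)|\ge1 .$$

**Remark 3.3.** The theorems place no restriction on the size of the weights. In both proofs, $f$ is a bounded functional multiplied by a large normalizing factor. That factor is $\Theta(4^dd^{9/4})$ in Anonymous (2026). Ours can be taken to be $O(4^dd^4)$, by Proposition B.1.

Section 4 gives the construction and states four lemmas. Appendix A proves the lemmas and both theorems.

## 4 PROOF SKETCHES

Following Anonymous (2026), let
$$m_\rho:=\int x\,\mathrm d\rho(x),\qquad h(\rho):=\int|\langle x,m_\rho\rangle|\,\mathrm d\rho(x).$$

### 4.1 The hard functional as a table lookup

**Step 1: An invertible Gram matrix.** Fix $L\ge2$ and any $v_1,\dots,v_L\in\mathbb S^{d-1}$ with $v_i\ne\pm v_j$ for $i\neq j$. The number $\kappa:=\int|\langle v,x\rangle|\,\mathrm d\nu_d(x)$ is the same for all unit vectors $v$. Define
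$$w_i(x):=|\langle v_i,x\rangle|-\kappa,\qquad w:=(w_1,\dots,w_L)^\top,\qquad G:=\int ww^\top\,\mathrm d\nu_d .$$

**Lemma 4.1 (Distinct kinks).** *The least eigenvalue $\lambda$ of $G$ is positive.*

**Step 2: Encoding a table and an index.** For a table $a\in\mathbb S^{L-1}$ and an index $i\in\{1,\dots,L\}$, set
$$H_a(x):=\frac{\lambda}{\sqrt L}\,w(x)^\top G^{-1}a,\qquad \frac{\mathrm d\sigma_{a,i}}{\mathrm d\nu_d}(x):=1+\tfrac12\langle v_i,x\rangle+\tfrac12H_a(x). \tag{1}$$
The odd term points the barycenter at $v_i$, and the even term stores $a$. Normalize $h$ by
$$f:=s\,(h-\beta),\qquad s:=\frac{4dL}{\lambda},\qquad\beta:=\frac{\kappa}{2d}. \tag{2}$$

**Lemma 4.2 (Lookup).** *Each $\sigma_{a,i}$ is a probability measure, and $f(\sigma_{a,i})=\sqrt L\,a_i$.*

Any functional $g$ thus provides a guess for the table, namely $D(a):=L^{-1/2}\big(g(\sigma_{a,i})\big)_{i=1}^L$. By Lemma 4.2,
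$$\frac1L\sum_{i=1}^L\big|f(\sigma_{a,i})-g(\sigma_{a,i})\big|^2=\|a-D(a)\|^2. \tag{3}$$
Both lower bounds come from finding distant tables that receive the same guess.

### 4.2 Proof sketch of Theorem 3.1

DeepSets see $a$ only through $M$ linear measurements. Reversing the unmeasured component of $a$ changes neither the guess nor the uniform distribution on tables.

**Lemma 4.3 (Lower bound for DeepSets).** *If $g\in\mathcal G_M^{(1)}$ and $A\sim\nu_L$, then $\mathbb E\|A-D(A)\|^2\ge1-M/L$.*

The theorem follows by taking $L=L_{d,q_d}$ and using $b$ to draw a uniform index.

### 4.3 Proof sketch of Theorem 3.2

An $r$-ary pooled representation is a polynomial in the direction $v_i$, so a few coefficients determine it for all $L$ indices. The Borsuk–Ulam theorem gives two opposite tables with the same coefficients.

**Lemma 4.4 (Lower bound for Janossy pooling).** *Let $k:=\dim\operatorname{span}\{v_1,\dots,v_L\}$. If $g\in\mathcal G_M^{(r)}$ and $M(k+1)^{r-1}<L$, then $\|a-D(a)\|\ge1$ for some $a\in\mathbb S^{L-1}$.*

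The theorem follows from (3) and $k\le d$.

## 5 CONCLUDING REMARKS

The separation has a simple cause. Attention reads the index before it consults the table, whereas pooling must summarize the table for all indices at once.

The freedom to choose the directions also gives slightly more than was stated. If they lie in one plane, Lemma 4.4 applies whenever $3^{r-1}M<L$. The threshold in Theorem 3.2 is then of order $4^d/\sqrt d$ for every fixed $r$.

**Limitations.** Our bound on the normalizing factor exceeds the original one by a factor of order $d^{7/4}$. It is proved for well-separated directions, and not for coplanar ones. As in the original theorem, the lower bound for $r\ge2$ is in the uniform norm only.

## A EXPONENTIAL SEPARATIONS

This section contains the entire proof. It quotes two classical facts.

- **Central binomial bounds.** For $n\ge1$, we have $4^n/(2\sqrt n)\le\binom{2n}{n}\le4^n/\sqrt{\pi n}$.
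- **Borsuk–Ulam theorem** (Matoušek, 2003, Theorem 2.1.1). If $m<L$ and $F:\mathbb S^{L-1}\to\mathbb R^m$ is continuous, then $F(a)=F(-a)$ for some $a$.

### A.1 The lookup

*Proof of Lemma 4.1.* The $w_i$ are continuous and $\nu_d$ has full support, so it suffices to show that they are linearly independent. If $\sum_jt_jw_j=0$ on the sphere, then by homogeneity
$$\sum_jt_j|\langle v_j,x\rangle|=\kappa\|x\|\sum_jt_j\qquad\text{for all }x\in\mathbb R^d.$$
Fix $i$. The hyperplanes $v_j^\perp$ are distinct, so $v_i^\perp$ contains a nonzero point lying on none of the others. At that point $|\langle v_i,\cdot\rangle|$ is not differentiable, while all the other terms are. Hence $t_i=0$. □

*Proof of Lemma 4.2.* Each $w_j$ is even, has mean zero, and satisfies $|w_j|\le1$. Since $\|G^{-1}a\|\le1/\lambda$, the function $H_a$ has the same three properties. Thus (1) is a probability density.

By parity and $\int xx^\top\mathrm d\nu_d=I/d$, the barycenter of $\sigma_{a,i}$ is $v_i/(2d)$. Moreover, $\int wH_a\,\mathrm d\nu_d=\lambda a/\sqrt L$ by the definition of $G$. Using parity once more,
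$$h(\sigma_{a,i})=\frac1{2d}\int(\kappa+w_i)\,\mathrm d\sigma_{a,i}=\beta+\frac1{4d}\int w_iH_a\,\mathrm d\nu_d=\beta+\frac{\lambda a_i}{4d\sqrt L}.$$
Substituting in (2) gives the claim. □

### A.2 The two lower bounds

*Proof of Lemma 4.3.* Since $H_a$ is linear in $a$, we have $\int\phi_1\,\mathrm d\sigma_{a,i}=z_i+Wa$ for fixed vectors $z_i$ and one $M\times L$ matrix $W$. Let $P$ be the orthogonal projection onto $\ker W$, and put $A':=A-2PA$. Then $A'\sim\nu_L$, and $WA'=WA$ gives $D(A')=D(A)$. Therefore
$$4\|PA\|^2=\|A-A'\|^2\le2\|A-D(A)\|^2+2\|A'-D(A')\|^2 .$$
Taking expectations and using $\mathbb E[AA^\top]=I/L$,
$$\mathbb E\|A-D(A)\|^2\ge\mathbb E\|PA\|^2=\frac{\dim\ker W}{L}\ge1-\frac ML .\qquad\square$$

*Proof of Lemma 4.4.* For $v\in\operatorname{span}\{v_1,\dots,v_L\}$, let
$$Z_a(v):=\int\phi_1(x_1,\dots,x_r)\prod_{j=1}^r\Big(1+\tfrac12\langle v,x_j\rangle+\tfrac12H_a(x_j)\Big)\,\mathrm d\nu_d^{\otimes r},$$
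so that $g(\sigma_{a,i})=\phi_2(Z_a(v_i))$. This is a polynomial of degree at most $r$ in $k$ linear coordinates of $v$, with coefficients in $\mathbb R^M$ that are continuous in $a$. Its terms of degree $r$ take $\frac12\langle v,x_j\rangle$ from every factor, so they do not depend on $a$.

There are at most $(k+1)^{r-1}$ monomials of lower degree, and their coefficients have fewer than $L$ real entries in total. By the Borsuk–Ulam theorem, all these entries agree at some pair $\pm a$. Then $Z_a=Z_{-a}$, so $D(a)=D(-a)$. This common value is at distance at least $1$ from $a$ or from $-a$. □

### A.3 Proof of Theorems 3.1 and 3.2

Take $L=L_{d,q_d}$ and define $f$ by (2).

*Continuity and exact representation.* The estimate
$$|h(\rho')-h(\rho)|\le\|m_{\rho'}-m_\rho\|+\Big|\int|\langle x,m_\rho\rangle|\,\mathrm d(\rho'-\rho)(x)\Big|$$
shows that $f$ is weak-$*$ continuous. The choices $\mathcal A_Q=\mathcal A_K=\mathrm{Id}$ and $\mathcal A_V\equiv1$ give $\mathrm{Attn}_\rho(x)=\langle x,m_\rho\rangle$. Then $T=f$ for
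$$\varphi_1(t)=\mathrm{ReLU}(t)+\mathrm{ReLU}(-t),\qquad\varphi_2(t)=s\,\mathrm{ReLU}(t-\beta)-s\,\mathrm{ReLU}(\beta-t).$$

*Size of the table.* Two uses of Pascal's identity, followed by $q_d\ge d-1$, give
$$L=\binom{d+q_d-2}{d-2}+\binom{d+q_d-3}{d-2}\ge\binom{2d-3}{d-2}=\frac12\binom{2d-2}{d-1}\ge\frac{4^d}{16\sqrt d}.$$
Since $d+1\le2d$ and $c_r=2^{-r-4}$, it follows that
$$M\le c_r4^d/d^{r-1/2}\quad\Longrightarrow\quad M(d+1)^{r-1}\le L/2. \tag{4}$$

*Lower bounds.* Divide $[0,2\pi)$ into $L$ equal intervals. Let $i(b)$ be the number of the interval containing the polar angle of $(b_1,b_2)$, with $i(b)=1$ if $b_1=b_2=0$. For $b\sim\nu_d$ this index is uniform. Set $\rho_{A,b}:=\sigma_{A,i(b)}$. By (3),
$$\|g(\rho_{A,b})-f(\rho_{A,b})\|_{L^2(\pi_d)}^2=\mathbb E\|A-D(A)\|^2 .$$
For $g=0$ the right side equals $1$, which is the required normalization. For $g\in\mathcal G_M^{(1)}$ it is at least $1/2$, by Lemma 4.3 and (4) with $r=1$. This proves Theorem 3.1.

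For $g\in\mathcal G^{(r)}_M$, Lemma 4.4 and (4) give a table $a$ with $\|a-D(a)\|\ge1$. By (3), we have $|g(\sigma_{a,i})-f(\sigma_{a,i})|\ge1$ for some $i$. This proves Theorem 3.2. □

## B AUXILIARY ESTIMATE

This section supports Remark 3.3 only. The method of isolating one entrywise power of a Gram matrix is known from the study of wide networks (Oymak & Soltanolkotabi, 2019; Panigrahi et al., 2019). The bound on $\mu_p$ below is an argument in the style of Welch (1974).

**Proposition B.1 (Scale of the normalization).** *For $d\ge3$ and $L=L_{d,q_d}$, the directions can be chosen so that $1/\lambda=O(d^{7/2})$ and $s=O(4^dd^4)$.*

*Proof.* We have $L\le\binom{2d-1}{d-1}\le4^d/(2\sqrt{\pi d})$, so $N:=4L\le4^d$.

*Directions.* Let $\delta=1/16$, and take a maximal family of unit vectors $v_1,\dots,v_J$ with $\|v_i\pm v_j\|\ge\delta$ for $i\ne j$ and both signs. The balls of radius $2\delta$ about the points $\pm v_i$ cover the shell $1-\delta\le\|x\|\le1+\delta$. Comparing volumes,
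$$2J(2\delta)^d\ge(1+\delta)^d-(1-\delta)^d\ge2d\delta .$$
Thus $J\ge d\,8^d/16\ge4^d\ge N$. We use the first $L$ vectors as the directions. With $p:=512d$, all $i\ne j$ satisfy
$$\langle v_i,v_j\rangle^{2p}\le(1-\delta^2/2)^{2p}\le e^{-2d}\le\frac1{4N}.$$

*Entrywise powers.* For $n\ge0$, put $\mu_n:=\int x_1^{2n}\,\mathrm d\nu_d$. The matrix $\big(\langle v_i,v_j\rangle^{2n}-\mu_n\big)_{i,j\le N}$ is the Gram matrix of the tensors $v_i^{\otimes2n}-\int x^{\otimes2n}\mathrm d\nu_d$, so it is positive semidefinite. Let $K_n$ be its leading $L\times L$ block.

For $n=p$, the sum of all $N^2$ entries is nonnegative, which gives $\mu_p\le5/(4N)$. Every entry of $K_p-I$ therefore has absolute value at most $6/(4N)=3/(8L)$. Hence $K_p\succeq I/2$.

*Expansion of $G$.* Jointly Gaussian standard variables $X,Y$ with correlation $t$ satisfy (Nabeya, 1951)
$$\mathbb E|XY|=\frac2\pi\Big(\sqrt{1-t^2}+t\arcsin t\Big).$$
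The expression in parentheses has second derivative $(1-t^2)^{-1/2}$. Expand this by the binomial series and integrate twice. Dividing by $d$, the mean squared length of a standard Gaussian vector, we obtain for unit vectors $v,v'$
$$\int|\langle v,x\rangle|\,|\langle v',x\rangle|\,\mathrm d\nu_d(x)=\sum_{n\ge0}\alpha_n\langle v,v'\rangle^{2n}.$$
Here $\alpha_0=2/(\pi d)$ and, for $n\ge1$,
$$\alpha_n=\frac{2}{\pi d}\cdot\frac{4^{1-n}\binom{2n-2}{n-1}}{2n(2n-1)}\ge\frac1{4\pi d\,n^{5/2}} .$$
The series converges uniformly, and averaging it over $v'$ gives $\kappa^2=\sum_n\alpha_n\mu_n$. Consequently
$$G=\sum_{n\ge0}\alpha_nK_n\succeq\frac{\alpha_p}{2}I .$$
So $1/\lambda=O(d^{7/2})$, and $s=4dL/\lambda=O(4^dd^4)$. □
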